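\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\const}{const}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Fld}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Herm}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bI}{\mathbf{I}}
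\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\matp}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\title[Worst-case perturbations of random matrices]{The Square-Root Threshold for Worst-Case Polynomial Perturbations of Smooth Hermitian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $N\times N$ Hermitian random matrix with a smooth law, for instance a Wigner matrix whose rescaled entries have densities $e^{-V}$ with $V''$ bounded above. A matrix polynomial of degree at most $d$ is added to an $n\times n$ corner of $X-zI$. Its complex coefficients may be arbitrarily large and may depend on $X$. It is shown that, with high probability, every regular polynomial obtained in this way has $O((d+1)n^2+n\log N)$ eigenvalues outside a fixed neighbourhood of the spectral interval of $X$, while some have at least $\min(N,(d+1)n^2/2)$. The limiting spectral distribution survives all such perturbations if and only if $(d+1)n^2=o(N)$. For a deterministic perturbation of any norm, $n(d+\log^2N)=o(N)$ is enough.
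\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Motivation}
Pagacz and Wojtylak \cite{PW} located the spectrum of a random matrix polynomial after a sparse polynomial perturbation of low rank. The basic case is
\begin{equation}\label{model}
X-zI+C(z)\oplus 0_{N-n},\qquad C(z)\in\Comp^{n\times n}[z],\quad \deg C\leq d,
\end{equation}
with a Wigner matrix $X$. Let $m(z)$ be the Stieltjes transform of the semicircle law. For $n\leq N^{1/2-\alpha}$, their Theorem 11 excludes eigenvalues at those points of a non-real compact set where $K(z)=C(z)^{-1}+m(z)I$ is sufficiently well invertible. That theorem assumes no bound on $C$, and the event on which it is proved does not involve $C$. It therefore covers perturbations of any magnitude, even those chosen after $X$ has been seen.

The remaining eigenvalues are counted in \cite[Theorem 14]{PW} by the zeros of $\det K$, but only for fixed $n$ and $C$. The substitution $z=-m-1/m$ shows that $\det K$ has at most $(2d+1)n$ zeros, unless it vanishes identically, as it does for $C(z)=\left[\begin{smallmatrix}z&-1\\1&0\end{smallmatrix}\right]$. We ask how far the count can be extended. How many outliers can \eqref{model} have when $C$ is completely free? Is $\sqrt N$ the true limit on the size of the corner?

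These questions have no useful deterministic answer. If $T$ is the adjacency matrix of a path, then $\det(zI-T-te_1e_N^*)=\det(zI-T)-t$, cf.\ \cite[Example 1.1]{OW}. Thus a single large entry moves every eigenvalue of $T$ far away.

\subsection*{The results}
A matrix polynomial is \emph{regular} if its determinant is not identically zero. Its \emph{eigenvalues} are then the zeros of the determinant, counted with multiplicity. The \emph{size} and the \emph{rank} of $A(z)=[A_{st}(z)]\in\Comp^{N\times N}[z]$ are
$$
\nu(A):=\sum_{A_{st}\neq0}(1+\deg A_{st}),\qquad r(A):=\max_z\,\rank A(z).
$$
In \eqref{model} we have $\nu\leq(d+1)n^2$ and $r\leq n$.

{\bf Section \ref{sP}} introduces random matrices that are \emph{smooth} on an interval $[a,b]$ ({\bf Definition \ref{smooth}}). They include GOE, GUE, Wigner matrices with a Gaussian component of fixed variance, and Gaussian sample covariance matrices whose limiting spectrum avoids zero. {\bf Section \ref{sM}} proves the main result, {\bf Theorem \ref{main}}, which reads in short as follows.

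{\it Let $X$ be smooth on $[a,b]$ and let $\eps>0$. With high probability, simultaneously for all $A(z)$ such that $X-zI+A(z)$ is regular, the eigenvalues $\lambda$ of this polynomial satisfy
$$
\#\{\lambda:\dist(\lambda,[a,b])\geq\eps\}+\sum_\lambda\min(1,|\IM\lambda|)\leq\const\big(\nu(A)+r(A)\log N\big).
$$
If $\nu(A)+r(A)\log N=o(N)$, the limiting spectral distribution is unchanged.}

This is a lower bound on the number of coefficients needed to create a given number of outliers. For example, a smooth Wigner matrix keeps the semicircle law after any $o(N/\log N)$ entries are replaced by any complex numbers.

{\bf Section \ref{sE}} shows that the bound is attained. By {\bf Theorem \ref{place}}, one can put $\min(N,(d+1)n(n+1)/2)$ eigenvalues of \eqref{model} at almost any prescribed points. Hence, for smooth $X$, the largest possible number of outliers has the exact order $(d+1)n^2$ whenever $n\log N\leq(d+1)n^2\leq N$. Moreover, the limiting distribution survives all perturbations \eqref{model} exactly when $(d+1)n^2=o(N)$ ({\bf Corollary \ref{threshold}}). In contrast, a deterministic $C$ produces only $O(n(d+\log^2N))$ outliers ({\bf Theorem \ref{fixed}}).

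The proof bounds an $n\times n$ perturbation determinant from below, uniformly in $A$. For a fixed $A$, we show that the probability for $j$ singular values to stay below $e^{-\tau}$ near a point is, up to logarithmic factors in the exponent, at most $\exp(-cj^2\tau^2)$. One factor $\tau$ is the precision. The other is the number of Taylor coefficients in which we find new randomness. At this precision there are only $\exp(O(\nu\tau))$ essentially different perturbations. So the $j$-th smallest singular value costs about $\nu/j^2+\log N$ on the logarithmic scale, and these costs add up to $O(\nu+r\log N)$.

\subsection*{Relation to existing results}
Outliers of deterministic non-Hermitian perturbations with bounded rank and norm were described by O'Rourke and Renfrew \cite{OR} and by Rochet \cite{Ro}. O'Rourke and Wood \cite{OW} located the other eigenvalues. From Kahan's inequality \cite{Ka} they also deduced that the semicircle law survives perturbations of Frobenius norm $o(\sqrt N)$. Bounded Hermitian perturbations of growing rank were studied by Huang \cite{Hu}. All these results restrict the norm, while the interlacing inequalities need a Hermitian perturbation. We know of no earlier nontrivial count of outliers that is uniform over unbounded non-Hermitian perturbations of a growing corner.

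In control theory \eqref{model} describes output feedback. Theorem \ref{place} uses the dominant morphism method of Hermann and Martin \cite{HM}; see \cite{BB} for complete pole placement and \cite{HRW} for symmetric systems. The new part of the threshold is the opposite bound. Counting parameters shows that generic prescribed spectra are out of reach when $n^2<N$, and Byrnes and Anderson \cite{BA} showed that generic stabilisability fails there too. Neither fact says how many eigenvalues of a typical matrix can be pushed into an open set.

Several of our tools are borrowed. Counting eigenvalues by Jensen's formula is standard, see \cite{DHK}. Revealing a random matrix along successively chosen vectors goes back to \cite{Tr,Bo}. The smallness of Hankel determinants of meromorphic functions is a classical theme of Hadamard and P\'olya. The exponent $j^2$ for $j$ small singular values of one Gaussian matrix is due to Szarek \cite{Sz}, and our net comes from Warren's theorem \cite{Wa}.

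\subsection*{The outcome}
For smooth Wigner matrices the two questions are answered as follows.
\begin{itemize}
\item The count by the zeros of $\det K$ does not extend to arbitrary $C$. The worst case is quadratic in $n$, not linear.
\item For fixed $d$, the exponent $1/2$ in the range $n\leq N^{1/2-\alpha}$ of \cite{PW} is exactly the limit for any statement that keeps the bulk in place uniformly in $C$.
\end{itemize}
We do not treat matrices with discrete entries, and we do not determine the optimal constants. The term $r\log N$ cannot be dropped from the bound on imaginary parts (Example \ref{log}), but we do not know whether it is optimal for the number of outliers.

\section{Preliminaries}\label{sP}

\subsection{Linear algebra}
Let $\Fld$ be $\Real$ or $\Comp$, and let $\Herm_N$ be the real space of Hermitian $N\times N$ matrices over $\Fld$. We write $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_{\tr}$ for the operator, Frobenius and trace norms. The spectrum is denoted by $\sigma(\cdot)$, the singular values by $s_i(\cdot)$, and $\vol W:=\det(W^*W)^{1/2}$. For $L,C\in\Comp^{n\times n}$ and $\tau\geq0$ put
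\begin{equation}\label{udef}
u_\tau(L):=\sum_{i=1}^n\log\max(s_i(L),e^{-\tau})=\max_{0\leq i\leq n}\big(\log\norm{\wedge^{n-i}L}-i\tau\big)
\end{equation}
and $w(C):=\frac12\log\det(I+C^*C)$. By the Cauchy--Binet formula, $e^{2w(C)}$ is the sum of the squared moduli of all minors of $C$, including the empty minor $1$. Applied to $[H,\,I]\left[\begin{smallmatrix}I\\C\end{smallmatrix}\right]$, the same formula gives
\begin{equation}\label{CB}
|\det(H+C)|\leq\det(I+HH^*)^{1/2}e^{w(C)}.
\end{equation}
Let $\Pi_C$ be the orthogonal projection of $\Comp^{2n}$ onto the graph $\{(\xi,C\xi)\}$. The next lemma lets us handle matrices $C$ of unbounded norm.

\begin{lemma}\label{graph}
Let $H,C,C'\in\Comp^{n\times n}$ and $\tau\geq0$. With constants depending only on an upper bound for $\norm H$,
\begin{gather}
-n\tau-\const n\leq u_\tau(H+C)-w(C)\leq\const n,\label{g1}\\
\big|u_\tau(H+C)-w(C)-u_\tau(H+C')+w(C')\big|\leq\const n\,e^{2\tau}\norm{\Pi_C-\Pi_{C'}}.\label{g2}
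\end{gather}
\end{lemma}

\begin{proof}
Put $L=H+C$ and
$$
T=\matp{I&0\\H&I},\quad W=\matp{I\\C}(I+C^*C)^{-1/2},\quad B=\Pi_CT^*T\Pi_C+I-\Pi_C .
$$
Then $W$ is an isometry, $WW^*=\Pi_C$ and $\norm{B^{\pm1}}\leq\const$. From
$$
I+L^*L=(I+C^*C)^{1/2}\,W^*T^*TW\,(I+C^*C)^{1/2}
$$
we obtain
$$
\det(I+L^*L)=e^{2w(C)}\det B,\qquad (I+L^*L)^{-1}=[I,\,0]\,\Pi_CB^{-1}\Pi_C\,[I,\,0]^* .
$$
By Weyl's inequality, the eigenvalues of $B$ and the numbers $y_i=(1+s_i(L)^2)^{-1}$ are therefore Lipschitz functions of $\Pi_C$. Finally,
$$
2u_\tau(L)-2w(C)=\log\det B+\sum_{i=1}^n\log\max(1-y_i,e^{-2\tau}y_i),
$$
and each maximum lies in $[e^{-2\tau}/2,1]$. Both claims follow.
\end{proof}

\begin{lemma}\label{hankel}
Let $f_1,f_2$ be analytic near the disc $|t|\leq\rho$, where $\rho\leq1$. Suppose that $f_2(0)\neq0$ and that $|f_2|\leq e^{\kappa}|f_2(0)|$ and $|f_1|\leq e^{\kappa-\tau}|f_2(0)|$ on this disc. Then the Taylor coefficients $a_l$ of $f=f_1/f_2$ at zero satisfy
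$$
\big|\det[a_{s+s'+2}]_{s,s'=0}^{k-1}\big|\leq\big(3\rho^{-2k}e^{3\kappa-\tau}\big)^k,\qquad k\geq1.
$$
\end{lemma}

\begin{proof}
Replacing $t$ by $\rho t$ multiplies the determinant by $\rho^{k(k+1)}$, so we may take $\rho=1$, and also $f_2(0)=1$. Let $T(f)$ be the lower triangular Toeplitz matrix with first column $a_0,\dots,a_{2k}$. Then $T(f)T(f_2)=T(f_1)$, $\det T(f_2)=1$ and $\norm{T(f_i)}\leq\sup|f_i|$. Up to sign, our determinant is a $k\times k$ minor of $T(f)$. Its squared modulus, multiplied by $e^{2k\tau}$, is thus at most
\begin{align*}
\det\big(I+e^{2\tau}T(f)^*T(f)\big)&=\det\big(T(f_2)^*T(f_2)+e^{2\tau}T(f_1)^*T(f_1)\big)\\
&\leq(2e^{2\kappa})^{2k+1}\leq(3e^{3\kappa})^{2k}.\qedhere
\end{align*}
\end{proof}

We will use Warren's theorem \cite{Wa} in the form given in \cite{Al}. If $s\geq l$, then $s$ real polynomials of degree at most $k$ in $l$ real variables realise at most
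\begin{equation}\label{warren}
(8eks/l)^l
\end{equation}
different sign vectors in $\{-,0,+\}^s$.

\subsection{Probability theory}
An event holds \emph{with high probability} if, for every $\gamma>0$, it fails with probability at most $N^{-\gamma}$ for large $N$. We always take $N$ large and usually omit it from the notation. The symbols `const' and $c$ denote positive constants which may change from line to line. They may depend on the ensemble and on $\eps$, but never on $N$ or on the perturbation.

\begin{definition}\label{smooth}
A sequence of random matrices $X\in\Herm_N$ with densities $p$ is \emph{smooth on $[a,b]$} if there are a fixed bounded open interval $J\supset[a,b]$ and closed sets $\cG\subset\{X_1\in\Herm_N:\sigma(X_1)\subset[a,b]\}$ such that $X\in\cG$ with high probability and
\begin{equation}\label{sm}
p(X_2)\geq p(X_1)\,e^{-\const N\norm{X_2-X_1}_{\tr}}\qquad\text{for }X_1\in\cG,\ \sigma(X_2)\subset J.
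\end{equation}
\end{definition}

\begin{example}\label{Wigner}
Let $X\in\Herm_N$ be a generalised Wigner matrix. That is, $\Ex X_{st}=0$, $\sum_t\Ex|X_{st}|^2=1$, $N\Ex|X_{st}|^2\geq c$, and every moment of $\sqrt NX_{st}$ is uniformly bounded. Assume that the real coordinates of $\sqrt NX$ (the diagonal entries and the real and, for $\Fld=\Comp$, imaginary parts of the entries above it) are independent, with densities $e^{-V}$ such that $V\in C^2(\Real)$ and $V''\leq\const$. The function $V$ may depend on the coordinate. The condition on $V$ holds for any law convolved with a Gaussian of fixed variance.

Then $X$ is smooth on $[-2-\eps,2+\eps]$ for each $\eps>0$. Indeed, $\norm X\leq2+\eps$ with high probability \cite{EKYY}. With $Z=\nabla\log p(X)$ we have
$$
p(X+\Delta)\geq p(X)\exp\big(\tr Z\Delta-\const N\norm\Delta_F^2\big).
$$
Integration over $X$ gives $\Ex e^{\tr Z\Delta}\leq e^{\const N\norm\Delta_F^2}$. Take $\Delta=\pm vv^*$, with $v$ in a $\frac14$-net of the unit sphere of cardinality at most $9^{2N}$. It follows that $\norm Z\leq\const N$ with probability at least $1-e^{-N}$. The bounds on $\norm X$ and $\norm Z$ define $\cG$, and \eqref{sm} follows from $\norm\Delta_F^2\leq\norm\Delta\,\norm\Delta_{\tr}$.
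\end{example}

\begin{example}
Let $X=W^*W$, where $W$ is an $N'\times N$ matrix of independent standard real or complex Gaussians multiplied by $(NN')^{-1/4}$, and $N'/N\to\phi\in(1,\infty)$. Up to an additive constant, $\log p(X)$ is a combination of $\log\det X$ and $\tr X$ with coefficients $O(N)$. Hence $X$ is smooth on every $[a,b]\subset(0,\infty)$ whose interior contains the support of the Marchenko--Pastur law.
\end{example}

We fix the interval $\bI:=[b+2,b+4]$. Smoothness passes to the resolvent at its points.

\begin{lemma}\label{change}
Let $X$ be smooth on $[a,b]$ and let $x\in\bI$. There are a function $g:\Real\to J$ and a random matrix $Y\in\Herm_N$ with a positive density $q$ such that
\begin{equation}\label{lip}
|\log q(Y_1)-\log q(Y_2)|\leq\const N\norm{Y_1-Y_2}_{\tr},\qquad Y_1,Y_2\in\Herm_N,
\end{equation}
uniformly in $x$, and $\Prob(X\in\mathcal E)\leq\Prob(g(Y)\in\mathcal E)$ for all Borel sets $\mathcal E\subset\cG$. Moreover, $g(Y)\in\cG$ implies $Y=(g(Y)-xI)^{-1}$.
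\end{lemma}

\begin{proof}
For $\sigma(X_2)\subset J$ let $\tilde p(X_2)$ be the supremum of the right side of \eqref{sm} over $X_1\in\cG$. Then $0<\tilde p\leq p$, with equality on $\cG$, and $\log\tilde p$ is Lipschitz in the trace norm with constant $\const N$.

Put $g(y)=x+1/y$ on the interval $\{(t-x)^{-1}:t\in[a,b]\}$. Extend $g$ to a decreasing $C^1$ function by letting $\log|g'|$ decay linearly on both sides, steeply enough that $g(\Real)\subset J$. Since $g',g''\in L^2$, we can write $g'(y)=\int\hat g(t)e^{\ii ty}dt$ with $\hat g\in L^1$. The identity
$$
g(Y_1)-g(Y_2)=\int\hat g(t)\,\frac{e^{\ii tY_1}-e^{\ii tY_2}}{\ii t}\,dt
$$
shows that $Y\mapsto g(Y)$ is Lipschitz in the trace norm. By Weyl's integration formula, the Jacobian of this injective map at a matrix with eigenvalues $y_s$ is
$$
\mathcal J(Y)=\prod_s|g'(y_s)|\prod_{s<t}\Big|\frac{g(y_s)-g(y_t)}{y_s-y_t}\Big|^{\dim_\Real\Fld}.
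$$
The divided differences are averages of $g'$, and $\log|g'|$ is Lipschitz. So the logarithm of each factor is Lipschitz. Each $y_s$ occurs in $N$ factors, and the ordered eigenvalues satisfy Lidskii's inequality $\sum_s|y_s(Y_1)-y_s(Y_2)|\leq\norm{Y_1-Y_2}_{\tr}$. Thus $\tilde p(g(Y))\mathcal J(Y)$ satisfies \eqref{lip}. Its integral is at most one, and we take for $q$ its normalisation.
\end{proof}

\begin{lemma}\label{shift}
Let $q$ satisfy \eqref{lip}, and let $Y$ have density proportional to $q$ on an affine subspace $\mathcal L\subset\Herm_N$. Let $\Delta$ be a random matrix parallel to $\mathcal L$. Then, for Borel $f\geq0$,
$$
\Ex f(Y)\leq e^{\const N\,\Ex\norm\Delta_{\tr}}\sup_{Y_0\in\mathcal L}\Ex f(Y_0+\Delta).
$$
\end{lemma}

\begin{proof}
Take $\Delta$ independent of $Y$. The supremum is at least $\Ex f(Y+\Delta)$. By translation and \eqref{lip}, this is at least $\Ex e^{-\const N\norm\Delta_{\tr}}\cdot\Ex f(Y)$. Now apply Jensen's inequality.
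\end{proof}

\section{Main results}\label{sM}

\subsection{The determinant}
We write perturbations as $A(z)=PC(z)P^*$, where $P$ consists of $n\geq1$ distinct columns of the identity matrix. The pair $(P,C)$ has \emph{order} at most $\delta\in\mathbb N$ if $n\leq\delta$ and all minors of $C$ have degree at most $\delta$.

Suppose that $\sigma(X)\subset[a,b]$, and split $X$ into blocks with $X_{11}=P^*XP$. For $z\notin[a,b]$ put $G(z)=P^*(X-zI)^{-1}P$ and
$$
H(z)=G(z)^{-1}=X_{11}-zI-X_{12}(X_{22}-zI)^{-1}X_{21},\qquad L(z)=H(z)+C(z).
$$
Outside a fixed neighbourhood of $[a,b]$ we have $\norm{H(z)}\leq\const(1+|z|)$. Moreover,
\begin{equation}\label{fact}
\det(X-zI+A(z))=\det(X_{22}-zI)\det L(z).
\end{equation}
We abbreviate $u_\tau(z)=u_\tau(L(z))$ and $w(z)=w(C(z))$. By \eqref{udef}, $u_\tau$ is continuous and subharmonic off $[a,b]$. Let $\bI_N\subset\bI$ be the grid of mesh $N^{-3}$ containing the endpoints, and set
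$$
w^*:=\max_{\bI_N}w,\qquad\Phi(\tau):=\max_{\bI_N}u_\tau-w^* .
$$
The function $\Phi$ is convex, nonincreasing and piecewise linear, with integer slopes. By \eqref{g1},
\begin{equation}\label{trivial}
\Phi(\tau)\geq-n\tau-\const n .
\end{equation}
Our goal is to bound $\Phi(\infty)$, that is, to prove for a suitable $D$ that
\begin{equation}\label{goal}
\max_{\bI_N}\log|\det L|\geq w^*-D .
\end{equation}

Let $g_\bI$ be the Green function of $\Comp\setminus\bI$ with pole at infinity, and let the order be at most $\delta\leq N$. On $\bI$ the function $e^{2w}$ is a polynomial of degree at most $2N$. Markov's inequality for its derivative gives $\max_\bI w\leq w^*+1$. The Bernstein--Walsh inequality, applied to the vector of minors of $C$, then yields
\begin{equation}\label{BW}
w(z)\leq w^*+1+\delta g_\bI(z)\leq w^*+\delta\log\big(\const(1+|z|)\big),\qquad z\in\Comp .
\end{equation}

\begin{lemma}\label{flat}
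Let $\sigma(X)\subset[a,b]$, let the order be at most $\delta\leq D\leq N$, and let $\Phi(\tau)\geq-D$. If $x$ maximises $u_\tau$ on $\bI_N$ and $\rho\leq1/8$, then
$$
u_\tau(z)\leq u_\tau(x)+1+\const D\sqrt\rho\qquad\text{for }|z-x|\leq\rho .
$$
\end{lemma}

\begin{proof}
Let $u^*=\max_\bI u_\tau$, so that $u^*\geq w^*-D$. The filled ellipse $\{g_\bI\leq\log2\}$ contains the $\frac14$-neighbourhood of $\bI$. On it, $u_\tau\leq u^*+\const D$ by \eqref{g1} and \eqref{BW}. The maximum principle improves this to
\begin{equation}\label{two}
u_\tau(z)\leq u^*+\const D\,g_\bI(z)\leq u^*+\const D\sqrt{\dist(z,\bI)} .
\end{equation}
By \eqref{udef} there is an analytic function $F$ with $|F|\leq e^{u_\tau}$ and $\max_\bI|F|=e^{u^*}$. Cauchy's estimate on discs of radius $D^{-2}/8$, together with \eqref{two}, gives $|F'|\leq\const N^2e^{u^*}$ on $\bI$. Hence $u^*\leq u_\tau(x)+1$.
\end{proof}

The following estimate for a single perturbation is the core of the paper.

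\begin{proposition}\label{key}
Let $X$ be smooth on $[a,b]$. There is a constant $c_0$ with the following property. Let $(P,C)$ be deterministic, let $x\in\bI$ and $0<\rho\leq1/8$, and let $j,k\geq1$ be integers. Assume that
\begin{enumerate}
\item[(a1)] $n+jk\leq N/20$,
\item[(a2)] $\tau\geq c_0(\log N+k\log(1/\rho))$.
\end{enumerate}
Let $\Theta$ be the event that $X\in\cG$, that $L(x)$ has at least $j$ singular values below $e^{-\tau}$, and that $u_\tau(z)\leq u_\tau(x)+\tau/24$ for all $|z-x|\leq\rho$. Then
$$
\Prob(\Theta)\leq2\exp(-kj^2\tau/72).
$$
\end{proposition}

\begin{proof}
\emph{I: A Schur complement.}
By Lemma \ref{change} we may replace $X$ with $g(Y)$. Define power series in $t$ by
$$
R=Y(I-tY)^{-1},\qquad G=P^*RP,\qquad L=G^{-1}+C(x+t).
$$
On $\Theta$ they are the expansions at $z=x$ of the resolvent and of the functions $G,L$ above. A subscript on a series denotes its coefficient. We condition throughout on $G_0=P^*YP$, which is almost surely invertible and determines $L_0$. We may assume that the number $i$ of singular values of $L_0$ below $e^{-\tau}$ is at least $j$.

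In a singular value decomposition of $L_0$, let $U,V\in\Comp^{n\times i}$ contain the right and left singular vectors for these values. Let $U',V'$ contain the other ones, if any. The series $L'=V'^*LU'$ is invertible.

Put $h=\max(1,\lfloor j/2\rfloor)$, so that $j/3\leq h\leq j$. Choose $E_1,E_2\in\Comp^{i\times h}$ such that each of $G_0^{-1}UE_1$ and $G_0^{-1}VE_2$ has orthonormal columns. We call the case $\Fld=\Real$, $h\geq2$ \emph{exceptional}. In it we also require the columns of the first matrix to be orthogonal to the complex conjugates of the columns of the second. This is possible because $i\geq2h$. Define
\begin{gather*}
\xi=(U-U'L'^{-1}V'^*LU)E_1,\qquad\eta=E_2^*(V^*-V^*LU'L'^{-1}V'^*),\\
\Sigma=E_2^*(V^*LU-V^*LU'L'^{-1}V'^*LU)E_1,\\
\psi=RPG^{-1}\xi,\qquad\varphi=\eta G^{-1}P^*R .
\end{gather*}
We have $V'^*L\xi=0$, $\eta LU'=0$, $U^*\xi=E_1$ and $\eta V=E_2^*$. For two variables $s,t$ it follows that $\eta(s)L(t)\xi(t)=\Sigma(t)$ and $\eta(s)L(s)\xi(t)=\Sigma(s)$. Since $R(t)-R(s)=(t-s)R(s)R(t)$, subtraction gives
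\begin{equation}\label{dd}
\frac{\Sigma(t)-\Sigma(s)}{t-s}=-\varphi(s)\psi(t)+\eta(s)\frac{C(x+t)-C(x+s)}{t-s}\xi(t).
\end{equation}

\emph{II: Revealing $Y$.}
With $\theta=G^{-1}\xi$ we have $\psi_0=YP\theta_0$ and $\xi=P^*\psi$, and for $l\geq0$
$$
\psi_{l+1}=Y\psi_l+YP\theta_{l+1},\qquad\xi_{l+1}=(YP)^*\psi_l+G_0\theta_{l+1}.
$$
Let $C_m$ be the coefficients of $C(x+t)$. The equations $V'^*L\xi=0$ and $U^*\xi=E_1$ become
$$
V'^*L_0\xi_{l+1}=V'^*\Big(G_0^{-1}(YP)^*\psi_l-\sum_{m\leq l}C_{l+1-m}\xi_m\Big),\qquad U^*\xi_{l+1}=0 .
$$
As $L'_0$ is invertible, $\xi_{l+1}$ and $\theta_{l+1}$ are functions of $YP,\psi_0,\dots,\psi_l$. The same reasoning applies to $\eta$ and $\varphi$.

Let $\cF_l$ be the $\sigma$-field generated by $YP$ and by $Y\psi_m,Y\varphi_m^*$ for $m<l$. Write $\equiv$ for equality up to an $\cF_l$-measurable summand. By induction, $\psi_l,\varphi_l,\xi_{l+1},\eta_{l+1}$ are $\cF_l$-measurable, and
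\begin{equation}\label{rec}
\psi_{l+1}\equiv Y\psi_l,\qquad\varphi_{l+1}^*\equiv Y\varphi_l^* .
\end{equation}
The coefficient of $s^mt^{m'}$ on the left of \eqref{dd} is $\Sigma_{m+m'+1}$. Therefore $\Sigma_1,\dots,\Sigma_{2l+1}$ are $\cF_l$-measurable, and
\begin{equation}\label{new}
\Sigma_{2l+2}\equiv-\varphi_lY\psi_l .
\end{equation}

Let $\cK_l\subset\Fld^N$ be spanned by the columns of $P,\psi_m,\varphi_m^*$ for $m<l$. When $\Fld=\Real$, spans are formed from the real and imaginary parts. By (a1), $\dim\cK_l\leq n+4hk\leq N/5$ for $l\leq k$. The space $\cK_{l+1}$ is $\cF_l$-measurable, so passing from $\cF_l$ to $\cF_{l+1}$ means conditioning on a known linear function of $Y$. By induction and Fubini's theorem, given $\cF_l$ the matrix $Y$ has density proportional to $q$ on an affine space parallel to
$$
\mathcal V_l=\{\Delta\in\Herm_N:\Delta\cK_l=0\}.
$$
Lemma \ref{shift} can thus be applied conditionally on $\cF_l$.

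\emph{III: The new directions do not degenerate.}
Let $\Xi_l$ stand for either $\psi_l$ or $\varphi_l^*$. In the exceptional case let it stand instead for the single matrix $[\psi_l,\varphi_l^\top]$. By \eqref{rec}, $\Xi_{l+1}\equiv Y\Xi_l$. Let $Q_l$ be the orthogonal projection onto $\cK_l^\perp$, and let $v_l$ be the product of $\vol(Q_l\Xi_l)$ over the one or two meanings of $\Xi_l$. We claim that for $l<k$
\begin{equation}\label{volstep}
\Ex\big[\vol(Q_{l+1}\Xi_{l+1})^{-N/4}\,\big|\,\cF_l\big]\leq e^{\const Nh}\vol(Q_l\Xi_l)^{-N/4}.
\end{equation}

Let the columns of $B_1$ and $B_2$ be orthonormal bases of $\cK_{l+1}\ominus\cK_l$ and of $\cK_{l+1}^\perp$. Apply Lemma \ref{shift} with $\Delta=B_2ZB_1^*+B_1Z^\top B_2^*$, where $Z$ has independent real centred Gaussian entries of variance $1/N$. Then $\Delta\in\mathcal V_l$. Since $Z$ has at most $4h$ columns, $\Ex\norm\Delta_{\tr}\leq8h$. The shift adds $ZW$ to $B_2^*\Xi_{l+1}$, where $W=B_1^*\Xi_l$ and $\vol W=\vol(Q_l\Xi_l)$. We may assume that this volume is positive.

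By the Cauchy--Binet formula, some rows of $W$ form a square matrix $W_0$ with $|\det W_0|\geq4^{-h}\vol W$. Let $Z_0$ consist of the corresponding columns of $Z$, and condition on the other columns. The shifted volume is then $|\det W_0|\vol(Z_0+Z')$ with a fixed complex matrix $Z'$. The last volume is the product of the distances of at most $2h$ columns from the spans of their predecessors.

Project the real part of a column orthogonally to the real and imaginary parts of its predecessors. This shows that, given the predecessors, its distance is at least the length of a shifted real Gaussian vector of dimension at least $N/2$ and covariance $I/N$. Such a length is below $y\leq1$ with probability at most $(\const y)^{N/2}$. Its moment of order $-N/4$ is therefore at most $e^{\const N}$, which proves \eqref{volstep}.

By the choice of $E_1$ and $E_2$, we have $\Xi_0=Y\Xi_{-1}$, where $\Xi_{-1}$ is determined by $G_0$ and has orthonormal columns in the range of $P$. Repeat the argument, with $B_1$ a basis of the span of these columns and $B_2$ a basis of $\cK_0^\perp$. Now $P^*\Delta P=0$, so the shift respects the conditioning on $G_0$. We get $\Ex\vol(Q_0\Xi_0)^{-N/4}\leq e^{\const Nh}$.

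Iteration and the Cauchy--Schwarz inequality give $\Ex v_l^{-N/8}\leq e^{\const Nhk}$ for $l<k$. In particular $v_l>0$ almost surely. For large $c_0$, (a1) and (a2) yield
\begin{equation}\label{volbound}
\Prob\Big(\min_{l<k}v_l<e^{-h\tau/4}\Big)\leq ke^{\const Nhk-Nh\tau/32}\leq e^{-Nh\tau/64}\leq e^{-kh^2\tau/8}.
\end{equation}

\emph{IV: The Hankel determinants are rarely small.}
Put $\cD_0=1$ and
$$
\cD_l=\prod_{\alpha,\beta=1}^h\Big|\det\big[(\Sigma_{s+s'+2})_{\alpha\beta}\big]_{s,s'=0}^{l-1}\Big| .
$$
This variable is $\cF_l$-measurable. We show that for $l<k$, on the event $\cD_l>0$,
\begin{equation}\label{hstep}
\Ex\big[(\cD_{l+1}/\cD_l)^{-1/2}\,\big|\,\cF_l\big]\leq N^{\const h^2}v_l^{-h/2}.
\end{equation}
By induction this also gives $\cD_l>0$ almost surely. The coefficient $\Sigma_{2l+2}$ enters each determinant in $\cD_{l+1}$ only through the last diagonal entry. So, by \eqref{new},
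$$
\cD_{l+1}/\cD_l=\prod_{\alpha,\beta}\big|(\varphi_lY\psi_l)_{\alpha\beta}-y_{\alpha\beta}\big|
$$
with $\cF_l$-measurable $y_{\alpha\beta}$. Apply Lemma \ref{shift} with $\Delta=N^{-3}\Gamma$, where $\Gamma$ is a standard Gaussian vector of $(\mathcal V_l,\norm\cdot_F)$. Then $N\Ex\norm\Delta_{\tr}\leq1$.

We check that the $h^2$ variables $(\varphi_l\Gamma\psi_l)_{\alpha\beta}$, as vectors in complex $L^2$, span volume at least $2^{-h^2/2}v_l^h$. For $\Fld=\Comp$ their Gram matrix is a Kronecker product, and the volume equals $v_l^h$. For $\Fld=\Real$ let $f_1,\dots,f_{2h}$ be the columns of $Q_l[\psi_l,\varphi_l^\top]$. The Gram matrix is then that of the tensors
$$
f_s\odot f_{s'}=\tfrac12(f_sf_{s'}^\top+f_{s'}f_s^\top),\qquad s\leq h<s' .
$$
If $h=1$, then $\norm{f_1\odot f_2}_F\geq\norm{f_1}\norm{f_2}/\sqrt2=v_l/\sqrt2$. In the exceptional case, Gram--Schmidt orthogonalisation gives orthonormal vectors $o_s$ and diagonal coefficients $d_s>0$ with $\prod_sd_s=v_l$. The tensor $f_s\odot f_{s'}$ equals $d_sd_{s'}\,o_s\odot o_{s'}$ plus a combination of tensors $o_m\odot o_{m'}$ with $m+m'<s+s'$. The tensors $o_m\odot o_{m'}$ with $m\leq m'$ are orthogonal and have norm at least $2^{-1/2}$. Ordering the pairs by $s+s'$ gives the asserted volume.

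Split each of the $h^2$ variables into its real and imaginary parts, and expand their exterior product into $2^{h^2}$ terms. We see that one part of each variable can be selected so that the selected real Gaussian variables span volume at least $4^{-h^2}v_l^h$. This volume is the product of their successive conditional standard deviations. A real Gaussian variable with standard deviation $\varsigma$ and any mean has absolute moment of order $-1/2$ at most $\const\varsigma^{-1/2}$. Successive integration proves \eqref{hstep}. Iterating \eqref{hstep}, we obtain
\begin{equation}\label{mart}
\Ex\Big[\cD_k^{-1/2}\prod_{l<k}v_l^{h/2}\Big]\leq N^{\const kh^2}.
\end{equation}

\emph{V: On $\Theta$ the Hankel determinants are small.}
On $\Theta$ we have $\norm{G_0}\leq1$, and hence $\norm{E_1},\norm{E_2}\leq1$. Write $\Sigma_{\alpha\beta}=F_1/F_2$, where
$$
F_2=\det L',\qquad F_1=\det\big([V',VE_2e_\alpha]^*L\,[U',UE_1e_\beta]\big).
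$$
Here $|F_2(0)|=e^{u_\tau(x)+i\tau}$, and by \eqref{udef}
$$
|F_2|\leq\norm{\wedge^{n-i}L}\leq e^{u_\tau(x+t)+i\tau},\qquad|F_1|\leq\norm{\wedge^{n-i+1}L}\leq e^{u_\tau(x+t)+(i-1)\tau}.
$$
Lemma \ref{hankel} with $\kappa=\tau/24$, together with (a2), gives $\cD_k\leq e^{-3kh^2\tau/4}$. So on $\Theta$, outside the event in \eqref{volbound}, the variable in \eqref{mart} is at least $e^{kh^2\tau/4}$. By Markov's inequality and (a2), this has probability at most $e^{-kh^2\tau/8}$. Adding \eqref{volbound} and using $h\geq j/3$ completes the proof.
\end{proof}

We now discretise the set of perturbations. Consider a list of $\nu$ positions in an $N\times N$ matrix, with repetitions allowed. Let $P$ correspond to the $n\leq2\nu$ indices occurring in the list. Let $C$ range over the polynomials in which each entry has degree smaller than the multiplicity of its position, unlisted entries being zero. These polynomials form a space of complex dimension $\nu$. Let $\mathcal A_\nu$ be the set of pairs $(P,C)$ obtained from all $N^{2\nu}$ lists. They have order at most $2\nu$, and every $A$ with $\nu(A)\leq\nu$ is represented by one of them.

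\begin{lemma}\label{net}
Let $\nu\leq N$ and $\tau\geq\log N$. There is a set $\mathcal N(\nu,\tau)\subset\mathcal A_\nu$ of at most $e^{\const\nu\tau}$ pairs with the following property. For each pair in $\mathcal A_\nu$ there is a pair in $\mathcal N(\nu,\tau)$ such that their functions $\Phi$ and $\tilde\Phi$ satisfy $|\Phi-\tilde\Phi|\leq2$ on $[0,2\tau]$, for every $X$ with $\sigma(X)\subset[a,b]$.
\end{lemma}

\begin{proof}
Fix a list. For $x\in\bI_N$, the number $e^{2w(x)}$ and the entries of $e^{2w(x)}\Pi_{C(x)}$ are polynomials of degree at most $2n$ in the $2\nu$ real parameters of $C$. Put $B=\lceil N^2\tau\rceil$. For all $x,x'\in\bI_N$, record the outcome ($<$, $=$ or $>$) of comparing
\begin{itemize}
\item the real and imaginary parts of each entry of $\Pi_{C(x)}$ with each multiple of $e^{-8\tau}$ in $[-1,1]$;
\item the difference $w(x)-w(x')$ with each integer in $[-B,B]$.
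\end{itemize}
The record is the sign vector of at most $e^{\const\tau}$ polynomials. By \eqref{warren} there are at most $e^{\const\nu\tau}$ records. We choose one pair for each list and each record that occurs.

Take two pairs with the same list and record, and let $t\in[0,2\tau]$. By \eqref{g2}, their values of $u_t(x)-w(x)$ differ by at most $\const N^2e^{-4\tau}\leq1$. Their values of $w(x)-w^*$ either differ by at most $1$ or are both below $-B$. In the latter case $u_t(x)-w^*\leq-B+\const n$ for both pairs. By \eqref{trivial}, such an $x$ is a maximiser for neither of them.
\end{proof}

\begin{theorem}\label{lower}
Let $X$ be smooth on $[a,b]$. There is a constant $c_3\geq2$ such that the following holds with high probability. For all integers $\nu\geq\log N$ and $1\leq r\leq\nu$ with
$$
D:=c_3(\nu+r\log N)\leq N,
$$
every pair in $\mathcal A_\nu$ of rank at most $r$ satisfies \eqref{goal}.
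\end{theorem}

\begin{proof}
\emph{I: The parameters and the event.}
For $j=1,\dots,r$ put
$$
k_j=\lceil c_1\nu/j^2\rceil,\qquad\rho_j=\Big(\frac{k_j}{3D}\Big)^2,\qquad\tau_j=c_2\Big(\log N+k_j\log\frac{3D}{k_j}\Big).
$$
We choose $c_1$ so that $c_1/72$ exceeds the constant in Lemma \ref{net} by $2$. We choose $c_2\geq\max(1,2c_0)$ so large that, whenever $k_j\leq D$, the error $1+\const D\sqrt{\rho_j}$ in Lemma \ref{flat} is at most $\tau_j/24$. The constant $c_3$ is chosen last. If it is large, then $n+jk_j\leq(c_1+3)\nu\leq D/20$. Hence $\rho_j\leq1/8$, and (a1) and (a2) hold.

With $t_j=c_1\nu/j^2$ we have $k_j\log(3D/k_j)\leq\log(3D)+t_j\log(3D/t_j)$. Therefore, with constants independent of $c_3$,
$$
\sum_{j=1}^r\tau_j\leq\const\Big(r\log N+\nu\log\frac{eD}\nu\Big)\leq\const\big(r\log N+\sqrt{\nu D}\big)\leq\const\frac D{\sqrt{c_3}} .
$$
In view of \eqref{trivial}, we can take $c_3$ so large that
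\begin{equation}\label{budget}
\sum_{j=1}^r\tau_j\leq D/8,\qquad\Phi(0)\geq-D/4 .
\end{equation}

Apply Proposition \ref{key}, with parameters $j,k_j,\rho_j,\tau_j$, to every pair in $\mathcal N(\nu,\tau_j)$ and every $x\in\bI_N$. The union of these events $\Theta$ has probability at most
$$
2|\bI_N|e^{-2\nu\tau_j}\leq N^{-\log N}.
$$
There are at most $N^3$ triples $(\nu,r,j)$. So, with high probability, $X\in\cG$ and none of the events occurs. We assume this from now on, and fix a pair in $\mathcal A_\nu$ of rank at most $r$.

\emph{II: The slopes of $\Phi$.}
For $x\in\bI$, all singular values of $H(x)$ are at least $2$. Hence $L(x)$ has at most $r$ singular values below $1$, and $-\Phi'\leq r$. We claim that
\begin{equation}\label{slope}
\Phi(\tau_j)\geq-D+2\quad\Longrightarrow\quad-\Phi'(t)<j\ \text{ for }t>2\tau_j .
\end{equation}
Take the approximating pair in $\mathcal N(\nu,\tau_j)$, and mark its functions with a tilde. Then $\tilde\Phi(\tau_j)\geq-D$. Let $x$ maximise $\tilde u_{\tau_j}$ on $\bI_N$. By Lemma \ref{flat}, the last condition in the definition of $\Theta$ holds at $x$. Since $\Theta$ does not occur, $\tilde L(x)$ has at most $j-1$ singular values below $e^{-\tau_j}$. Thus $\tilde\Phi(2\tau_j)\geq\tilde\Phi(\tau_j)-(j-1)\tau_j$, and
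$$
\Phi(\tau_j)-\Phi(2\tau_j)\leq(j-1)\tau_j+4<j\tau_j .
$$
Convexity now gives \eqref{slope}.

Suppose that $\Phi(t_0)=-D+2$ for some $t_0$. If $t<t_0$ and $-\Phi'(t)=l$, then \eqref{slope} forces $t\leq2\tau_j$ for all $j\leq l$. Hence $-\Phi'(t)\leq\#\{j\leq r:t\leq2\tau_j\}$. Integrating and using \eqref{budget}, we get
$$
\Phi(t_0)\geq\Phi(0)-2\sum_j\tau_j\geq-D/2,
$$
a contradiction. So $\Phi>-D$ everywhere, and letting its argument tend to infinity gives \eqref{goal}.
\end{proof}

\subsection{The spectrum}
For a regular polynomial $X-zI+A(z)$ with eigenvalues $\lambda$, let $\mu_A$ be the measure which gives mass $1/N$ to each eigenvalue, and put
$$
\mathcal O_\eps(A):=\#\{\lambda:\dist(\lambda,[a,b])\geq\eps\}+\sum_\lambda\min(1,|\IM\lambda|).
$$
Thus $\mu_0$ is the spectral distribution of $X$. We denote by $d_{BL}$ the bounded Lipschitz distance, which metrises weak convergence of finite measures.

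\begin{lemma}\label{count}
Let $\sigma(X)\subset[a,b]$, let $(P,C)$ have order at most $\delta\leq D\leq N$, and let \eqref{goal} hold. Then $X-zI+A(z)$ is regular and $\mathcal O_\eps(A)\leq\const D$. If along a sequence of such data $D=o(N)$ and $\mu_0\to\mu$ weakly, then $\mu_A\to\mu$ weakly.
\end{lemma}

\begin{proof}
By \eqref{fact} the polynomial is regular, and its eigenvalues off $[a,b]$ are the zeros of $\det L$. We may assume $\eps\leq1$. The domain $\Omega=\{z:\dist(z,[a,b])>\eps/2\}\cup\{\infty\}$ is simply connected. By \eqref{CB} and \eqref{BW}, the function
$$
F(z)=e^{-w^*-\const\delta}(z-a)^{-2\delta}\det L(z)
$$
is analytic and bounded by $1$ on $\Omega$. By \eqref{goal}, $|F(x)|\geq e^{-\const D}$ for some $x\in\bI$. Map $\Omega$ conformally onto the unit disc, sending $x$ to the origin. Jensen's formula shows that at most $\const D$ zeros lie at distance $\geq\eps$ from $[a,b]$. The sub-mean value inequality for $\log|F|\leq0$ gives
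\begin{equation}\label{L1}
\int_{\mathbf T}\big|\log|\det L|-w^*\big|\leq\const(\mathbf T)\,D
\end{equation}
for the area integral over any compact $\mathbf T\subset\Omega\setminus\{\infty\}$. The constants are uniform in $x$ because $\bI$ is compact.

By \eqref{L1} there is $z_0$ with $|z_0-2\ii|\leq1$ and $\log|\det L(z_0)|\geq w^*-\const D$. In the upper half-plane $\IM H\leq0$, so $(H-\ii I)(H-\ii I)^*\geq I+HH^*$. By \eqref{CB} and \eqref{BW}, the function
$$
e^{-w^*-\const\delta}(z+\ii)^{-\delta}\,\frac{\det L(z)}{\det(H(z)-\ii I)}
$$
is bounded by $1$ there. At $z_0$ its modulus is at least $e^{-\const D}$. Jensen's formula gives
$$
\sum_{\IM\lambda>0}\log\Big|\frac{z_0-\bar\lambda}{z_0-\lambda}\Big|\leq\const D .
$$
All terms are positive, and those with $\dist(\lambda,[a,b])\leq1$ are at least $c\IM\lambda$. The other eigenvalues have already been counted. The lower half-plane is treated in the same way, so $\mathcal O_\eps(A)\leq\const D$.

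Now let $D=o(N)$. The measures $\mu_A$ have mass at most $1+\delta/N$, and their mass outside any neighbourhood of $[a,b]$ tends to zero. They are therefore relatively compact, with limit points supported on $[a,b]$. By interlacing, the spectral distribution of $X_{22}$ tends to $\mu$. Take logarithms of the moduli in \eqref{fact}, divide by $N$, and differentiate in the sense of distributions. By \eqref{L1}, with $\eps$ arbitrarily small, every limit point has the same Cauchy transform as $\mu$ off $[a,b]$. Hence it equals $\mu$.
\end{proof}

\begin{theorem}\label{main}
Let $X$ be smooth on $[a,b]$ and let $\eps>0$. With high probability the following statements hold simultaneously for all nonzero $A(z)\in\Comp^{N\times N}[z]$.
\begin{enumerate}
\item[(i)] If $\nu(A)+r(A)\log N\leq cN$, then $X-zI+A(z)$ is regular.
\item[(ii)] If $X-zI+A(z)$ is regular, then $\mathcal O_\eps(A)\leq\const(\nu(A)+r(A)\log N)$.
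\end{enumerate}
Furthermore, if $\mu_0$ converges weakly in probability to a deterministic measure $\mu$, and $\kappa_N=o(N)$, then
$$
\sup\big\{d_{BL}(\mu_A,\mu):\nu(A)+r(A)\log N\leq\kappa_N\big\}\to0\quad\text{in probability.}
$$
\end{theorem}

\begin{proof}
Assume that $X\in\cG$ and that the event of Theorem \ref{lower} holds. Given $A$, take $\nu=\max(\nu(A),\lceil\log N\rceil)$ and $r=r(A)$. Then
$$
2\nu\leq D\leq3c_3(\nu(A)+r(A)\log N).
$$
If $D\leq N$, Lemma \ref{count} gives regularity and the bound in (ii). If $D>N$, then (ii) holds because there are at most $N+\nu\leq2D$ eigenvalues in total. For the last claim, pass to subsequences along which, almost surely, $\mu_0\to\mu$ and the above event holds eventually. Then apply the last part of Lemma \ref{count} to polynomials $A$ which nearly attain the supremum.
\end{proof}

\begin{remark}
The perturbations $P_NC_N(z)Q_N$ of \cite{PW} have boundedly many nonzero entries in each column of $P_N$ and each row of $Q_N$. So their size is $O((d+1)n^2)$ and their rank is at most $n$. Theorem \ref{main} also covers the products $(H_0\oplus I)X$ for all invertible $H_0\in\Comp^{n\times n}$, which correspond to $C(z)=z(I-H_0^{-1})$.
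\end{remark}

If the perturbation is fixed in advance, no net is needed and a much larger corner is allowed.

\begin{theorem}\label{fixed}
Let $X$ be smooth on $[a,b]$ and let $\eps>0$. Let $A=C\oplus0_{N-n}$ be deterministic, of degree at most $d$ and of arbitrary norm. If $n(d+\log^2N)\leq cN$, then with high probability $X-zI+A(z)$ is regular and
$$
\mathcal O_\eps(A)\leq\const n(d+\log^2N).
$$
If moreover $n(d+\log^2N)=o(N)$ and $\mu_0\to\mu$ in probability, then $\mu_A\to\mu$ in probability.
\end{theorem}

\begin{proof}
Put $\tau=\log^2N$, $D=20n(d+\tau)$ and $\rho=(3D)^{-2}$. With $c=1/20$ we have $D\leq N$. The order is at most $(d+1)n\leq D$, and on $\cG$ we have $\Phi(\tau)\geq-D$ by \eqref{trivial}. Apply Proposition \ref{key} with $j=k=1$ to all $x\in\bI_N$. With high probability none of the events $\Theta$ occurs. By Lemma \ref{flat}, $L$ then has no singular value below $e^{-\tau}$ at a maximiser of $u_\tau$ on $\bI_N$. There $\log|\det L|=u_\tau$, so \eqref{goal} holds and Lemma \ref{count} applies.
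\end{proof}

\section{Perturbations with many outliers}\label{sE}

We first show that a suitable $C$ moves as many eigenvalues as it has Hermitian parameters. The method is that of \cite{HM}.

\begin{theorem}\label{place}
Let $X\in\Herm_N$ have a density, let $n\leq N$, and let
$$
M\leq\min\big(N,(d+1)\dim\Herm_n\big),
$$
where $\dim\Herm_n$ is $n(n+1)/2$ for $\Fld=\Real$ and $n^2$ for $\Fld=\Comp$. Almost surely the following holds for all $(z_1,\dots,z_M)$ outside a proper algebraic subset of $\Comp^M$. There is $C$ of degree at most $d$ such that \eqref{model} is regular and has the eigenvalues $z_1,\dots,z_M$.
\end{theorem}

\begin{proof}
Write $X=O\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)O^*$, with $O$ in $SO(N)$ or $U(N)$. The eigenvalues are almost surely simple. Let $\omega_s\in\Fld^n$ consist of the first $n$ entries of the $s$-th column of $O$, and consider the tensors
\begin{equation}\label{tensors}
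(1,\lambda_s,\dots,\lambda_s^d)\otimes\omega_s\omega_s^*\in\Real^{d+1}\otimes\Herm_n,\qquad s=1,\dots,M .
\end{equation}

They are linearly independent for at least one choice of $\lambda_1,\dots,\lambda_N$ and $O$. Indeed, tensors of this form span $\Real^{d+1}\otimes\Herm_n$, so we can pick $M$ independent ones. Add arbitrary vectors $\omega_{M+1},\dots,\omega_N$, and perturb slightly so that $\omega_1,\dots,\omega_N$ span $\Fld^n$. Multiplying all these vectors by $(\sum_s\omega_s\omega_s^*)^{-1/2}$ preserves the independence and makes the rows of $[\omega_1,\dots,\omega_N]$ orthonormal. Complete them to $O$, changing the sign of a column if necessary.

The Gram determinant of \eqref{tensors} is thus a nonzero real analytic function on a connected manifold. By Weyl's integration formula, the tensors are almost surely independent. They are then also independent over $\Comp$.

Let $\chi(z,C)$ be the determinant of \eqref{model}. Near $C=0$ it has analytic simple zeros $\lambda_s(C)$, with differentials $C\mapsto\omega_s^*C(\lambda_s)\omega_s$. So $C\mapsto(\lambda_s(C))_{s\leq M}$ is a submersion at $0$, and the set
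$$
\big\{(z_1,\dots,z_M):\text{ for some }C,\ \ \chi(z_s,C)=0\neq\partial_z\chi(z_s,C)\text{ for all }s\big\}
$$
has nonempty interior. By Chevalley's theorem, a projection of a constructible set is constructible, so this set is constructible. It therefore contains the complement of a proper algebraic subset. We enlarge that subset so that the $z_s$ are distinct.
\end{proof}

\begin{corollary}\label{threshold}
Let $X$ be smooth on $[a,b]$, and let $1\leq n\leq N$ and $d\geq0$ depend on $N$. Let $C$ range over the polynomials of degree at most $d$ for which \eqref{model} is regular.
\begin{enumerate}
\item[(i)] Let $\mathbf T\subset\Comp\setminus[a,b]$ be a compact set with nonempty interior, and let $(d+1)n^2\leq N$. With high probability, the maximum over $C$ of the number of eigenvalues of \eqref{model} in $\mathbf T$ lies between
$$
\tfrac12(d+1)n^2\quad\text{and}\quad\const(\mathbf T)\big((d+1)n^2+n\log N\big).
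$$
\item[(ii)] Let $\mu_0$ converge weakly in probability to a deterministic measure $\mu$. Then $\sup_Cd_{BL}(\mu_{C\oplus0},\mu)\to0$ in probability if and only if $(d+1)n^2=o(N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound in (i) and the sufficiency in (ii) follow from Theorem \ref{main}; note that $n^2=o(N)$ implies $n\log N=o(N)$. No proper algebraic set contains $\mathbf T^M$. So Theorem \ref{place} puts at least $\min(N,(d+1)n^2/2)$ eigenvalues in $\mathbf T$. This is the lower bound in (i). Since $\mu$ is supported on $[a,b]$, it also gives the necessity in (ii).
\end{proof}

\begin{remark}
For $d=0$ the extremal perturbations are very large. The function $\det(I+CG(z))$ equals $1$ at infinity, so Jensen's formula bounds the number of eigenvalues in $\mathbf T$ by $\const n\log(2+\norm C)$. For large $n$, producing $n^2/2$ outliers therefore requires $\norm C\geq e^{cn}$. Corollary \ref{threshold} shows that, for $\log N\leq n\leq\sqrt N$, no further increase of the norm changes the order of this number.
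\end{remark}

The last example shows that the logarithm cannot be removed from Theorem \ref{main}(ii), even for a single entry. The effect is akin to the heavy tail of resonance widths at perfect coupling \cite{FS}.

\begin{example}\label{log}
Let $X$ be a GOE or GUE matrix with limiting spectrum $[-2,2]$, and let $A=Ne_1e_2^*$, so that $\nu(A)=r(A)=1$. We show that
$$
\Ex\sum_\lambda\min(1,|\IM\lambda|)\geq c\log N .
$$
As the sum is at most $N$, it cannot be $o(\log N)$ with high probability.

By the local semicircle law \cite{EKYY}, with probability at least $1/2$ every subinterval of $[-\frac32,\frac32]$ of length $\ell\geq N^{-1/2}$ contains at least $cN\ell$ eigenvalues $\lambda_s$ of $X$. We condition on such eigenvalues. The eigenvectors remain Haar distributed.

The non-real eigenvalues of $X+A$ are the non-real zeros of the rational function $F(z)=N^{-1}+e_2^*(X-zI)^{-1}e_1$. Let $|z_0-2\ii|\leq1$, and let $\pi_{z_0}$ be the Poisson measure of $z_0$ on $\Real$. The Poisson--Jensen formula gives
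\begin{equation}\label{PJ}
\sum_{\IM\lambda>0}\log\Big|\frac{z_0-\bar\lambda}{z_0-\lambda}\Big|=\int\log|F|\,d\pi_{z_0}-\log|F(z_0)| .
\end{equation}
By permutation symmetry $\Ex|F(z_0)|^2\leq\const/N$, so $\Ex\log|F(z_0)|\leq-\frac12\log N+\const$.

For real $x\notin\sigma(X)$ put $r_s=(\lambda_s-x)^{-1}$ and $S(x)=N^{-2}\sum_{s<t}(r_s-r_t)^2$. By invariance, $F(x)=N^{-1}+\varrho\zeta$, where
$$
\varrho^2=\sum_{s<t}|y_s|^2|y_t|^2(r_s-r_t)^2,
$$
the vector $y$ is uniform on the unit sphere of $\Fld^N$, and $\zeta$ is a coordinate of an independent uniform unit vector of $\Fld^{N-1}$. The variable $\sqrt N\zeta$ has a bounded density, and $\Ex\log(N|y_s|^2)\geq-\const$. By concavity of the logarithm,
$$
\Ex\log|F(x)|\geq-\tfrac12\log N+\tfrac12\log S(x)-\const .
$$
Pairs of eigenvalues from $[-\frac32,-1]$ and $[1,\frac32]$ give $S(x)\geq c(2+|x|)^{-4}$ for all $x$. For $|x|\leq1$, pairs from $[x,x+N^{-1/2}]$ and $[\frac54,\frac32]$ give $S(x)\geq cN^{1/2}$. Hence the right side of \eqref{PJ} has conditional expectation at least $c\log N$. The average of the left side over the disc $|z_0-2\ii|\leq1$ is at most $\const\sum_\lambda\min(1,|\IM\lambda|)$, and the claim follows.
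\end{example}

\end{document}
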